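# Efficiency and Duality for Multiobjective Programs with Convexity Only at Nearly Stationary Points

Claude

*Autonomous unpublished manuscript*

Wolfe and Mond–Weir duality for efficient solutions of a continuously differentiable program on $\mathbb R^n$ is proved with the Lagrangian assumed convex only near those points $v$ where its gradient is shorter than $\delta(\|v\|)$. Here $\delta$ is any positive nonincreasing function with divergent integral, and divergence cannot be dropped. No coercivity or nondegeneracy is assumed. As in Egudo's theorems, the weights must be positive or a strictness condition must hold, and strong duality uses a constraint qualification. For $C^2$ data, convexity can be replaced by a Hessian inequality on a subspace. For constant $\delta$, this inequality, imposed for all multipliers, is necessary and sufficient for weak duality in the positively weighted objectives to hold for all right-hand sides and all common linear perturbations of norm less than $\delta$.

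## 1. Introduction and Preliminaries

We ask how much convexity is needed for duality between the program

$$\text{(VOP)}\qquad \text{Minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to } g(x)\le 0$$

and its two classical duals. Write $L(x,\tau,y)=\tau^tf(x)+y^tg(x)$. Derivatives of $L$ are taken in $x$.

*Wolfe Vector Dual* [20]

$$\text{(WVD)}\qquad \text{Maximize } (f_1(u)+y^tg(u),\dots,f_p(u)+y^tg(u))$$

$$\text{subject to }\ \nabla L(u,\tau,y)=0, \tag{1}$$

$$\tau\ge0,\quad \textstyle\sum_i\tau_i=1,\quad y\ge0. \tag{2}$$

*Mond–Weir Vector Dual* [12]

$$\text{(DVOP)}\qquad \text{Maximize } (f_1(u),\dots,f_p(u))\quad\text{subject to (1), (2) and } y^tg(u)\ge0.$$

Throughout, $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^1$, $m=0$ is allowed, and vector inequalities are componentwise. A feasible point is *efficient* if no feasible point is at least as good in every objective and better in one.

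Egudo [5] proved weak and strong duality for efficient solutions of these programs. His convexity and $\rho$-convexity hypotheses [5, Theorems 1, 2, 5] make $L(\cdot,\tau,y)$ convex on all of $\mathbb R^n$. He also treated (DVOP) under pseudoconvexity and quasiconvexity. Egudo, Weir and Mond [6] removed the constraint qualification by changing the duals.

Convexity has been weakened to invexity [9], $(F,\rho)$-convexity [14] and many related notions. Following Martin [11], Arana-Jiménez et al. [1] found the invexity-type condition that is necessary and sufficient for all Kuhn–Tucker points to be efficient, and derived duality from it. Ivanov [10] gave second-order versions. These conditions compare arbitrary pairs of points through a kernel that must be found. The Hessian conditions of Fujiwara, Han and Mangasarian [8] are pointwise, but give local duality.

We obtain global duality from local conditions, imposed only where (1) nearly holds.

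- Theorems 1, 3, 4 and 6 contain Egudo's convex and $\rho$-convex results.
- Example 1 shows that our measure of "nearly" is sharp. Example 2 gives a program that is covered here but lies outside the class of [1].
- For $C^2$ data, Theorems 2 and 5 characterize weak duality that is stable under changes of right-hand side and small linear perturbations.

Stability under linear perturbations was studied for quasiconvexity in [13, 2]. Our method belongs to mountain pass theory; see [15], the vector-valued theory in [4], and the application to invex functions in [18]. We borrow the ideas of working in a ball [16], differentiating a monotone minimax value [17], and using weights with divergent integral [21]. For second-order information on almost critical sequences see [7]. Here the curvature of the sphere lets a merely semidefinite condition do the work of both compactness and nondegeneracy assumptions.

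**Definition 1.** A *tolerance* is a nonincreasing function $\delta:[0,\infty)\to(0,\infty)$. It is *admissible* if $\int_0^\infty\delta(r)\,dr=\infty$.

Thus $\varepsilon$ and $\varepsilon/(1+r)$ are admissible for every $\varepsilon>0$.

Let $h=(h_1,\dots,h_q)$ be a family of $C^1$ functions, and let $h_I$ be the subfamily indexed by $I$. For $\mu\ge0$ with $\sum\mu_i=1$, put $h_\mu=\sum\mu_ih_i$ and $I(\mu)=\{i:\mu_i>0\}$. The pair $(v,\mu)$ is *stationary* if $\nabla h_\mu(v)=0$, and *$\delta$-stationary* if $\|\nabla h_\mu(v)\|<\delta(\|v\|)$. It lies *above* $a\in[-\infty,\infty)^q$ if $h_i(v)>a_i$ for all $i\in I(\mu)$.

A point $v$ is a *(local) weak minimum* of $h_I$ if no $x$ (near $v$) has $h_i(x)<h_i(v)$ for all $i\in I$. It is an *isolated minimum* of $h_I$ if it is an isolated point of $\{x:h_I(x)\le h_I(v)\}$.

If $\Phi$ is the maximum of finitely many $C^1$ functions, $\partial\Phi(v)$ denotes the convex hull of the gradients of those active at $v$. By Gordan's theorem, $0\in\partial\Phi(v)$ at a local minimizer. In particular, a local weak minimum of $h_I$ belongs to a stationary pair with $I(\mu)\subseteq I$.

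**Definition 2.** Consider the following conditions on a pair $(v,\mu)$ with $\max_ih_i(v)<C$.

**(C1)** $h_\mu$ is convex on some ball about $v$.

**(C2)** $h$ is $C^2$, and $d^t\nabla^2h_\mu(v)d\ge0$ whenever the numbers $\nabla h_i(v)^td$, $i\in I(\mu)$, are all equal.

**(C3)** $h$ is $C^2$. If $\nabla h_\mu(v)=0$, then $v$ is a local weak minimum of $h_{I(\mu)}$. If $\nabla h_\mu(v)$ is a negative multiple of $v$, and $\|v\|$ exceeds a radius depending only on $C$, then $d^t\nabla^2h_\mu(v)d\ge0$ whenever $\nabla h_i(v)^td=0$ for all $i\in I(\mu)$.

The family *satisfies* one of these conditions *above $a$* if, for each real $C$, there is an admissible $\delta$ such that the condition holds at all $\delta$-stationary pairs above $a$ with $\max_ih_i(v)<C$. It is *critically convex above $a$* if it satisfies at least one of the three above $a$. It is *critically convex at $u$* if this is so for some $a<h(u)$.

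*Remark 1.* Convex families satisfy (C1). Families of $C^2$ pseudoconvex functions satisfy (C3), which is modelled on the criterion of Crouzeix and Ferland [3].

The coercive, nondegenerate case is also included. Suppose that $h$ is $C^2$ and the sets $\{\max_ih_i\le C\}$ are bounded. Suppose also that the inequality in (C2) is strict for $d\ne0$ at every stationary pair with $h_i(v)\ge a_i$ on $I(\mu)$. Then $h$ satisfies (C2) above $a$. Otherwise, for some $C$, violations with $\|d\|=1$ and $\nabla h_\mu(v)\to0$ would have a limit point contradicting the supposition.

The first lemma records standard second-order facts (cf. [19]).

**Lemma 1.** *Let $\Lambda$ be the polytope of all $\mu$ for which $(v,\mu)$ is stationary. Put $T_\mu=\{d:\nabla h_i(v)^td=0,\ i\in I(\mu)\}$.*

*(a) If $h$ is $C^2$, $\mu\in\Lambda$, and $\nabla^2h_\mu(v)$ is positive definite on $T_\mu$, then $v$ is an isolated minimum of $h_{I(\mu)}$.*

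*(b) If $\nu$ is a vertex of $\Lambda$, every linear relation among the $\nabla h_i(v)$, $i\in I(\nu)$, is a multiple of $\nu$.*

*(c) If $h$ is $C^2$, $\nu$ is a vertex of $\Lambda$, and $v$ is a local weak minimum of $h_{I(\nu)}$, then $\nabla^2h_\nu(v)$ is positive semidefinite on $T_\nu$.*

*Proof.* (a) Otherwise there are $z_k\to v$, $z_k\neq v$, with $h_i(z_k)\le h_i(v)$ on $I(\mu)$ and $(z_k-v)/\|z_k-v\|\to d$. Then $\nabla h_i(v)^td\le0$ on $I(\mu)$, so $d\in T_\mu$ by stationarity. Taylor's formula gives $d^t\nabla^2h_\mu(v)d\le0$, a contradiction.

(b) Given a relation $\lambda$, put $\lambda'=\lambda-(\sum\lambda_i)\nu$. Then $\nu\pm s\lambda'\in\Lambda$ for small $s$, so $\lambda'=0$.

(c) Let $d\in T_\nu$ and $\kappa=d^t\nabla^2h_\nu(v)d$. By (b), the equations $\nabla h_i(v)^te=\kappa-d^t\nabla^2h_i(v)d$, $i\in I(\nu)$, have a solution $e$. Then $h_i(v+sd+s^2e/2)=h_i(v)+\kappa s^2/2+o(s^2)$ on $I(\nu)$. Hence $\kappa\ge0$. ∎

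The next lemma takes the place of a compactness assumption.

**Lemma 2.** *Let $\Phi=\max_i\varphi_i$ for finitely many $C^1$ functions $\varphi_i$, and let $\delta$ be a tolerance. Let $u\ne x$ and $\|u\|,\|x\|<r_0<R$. Assume $\Phi(u)=0$, $0\in\partial\Phi(u)$, and $\Phi\le M$ on the segment $[u,x]$. Suppose that, whenever $\|v\|\le R$ and $0\le\Phi(v)\le M$,*

*(α) if $0\in\partial\Phi(v)$, then $v$ is a local minimizer of $\Phi$;*

*(β) if $\|v\|\ge r_0$, $-tv\in\partial\Phi(v)$ and $0<t\|v\|<\delta(\|v\|)$, then $v$ is isolated in $\{z:\|z\|\le\|v\|,\ \Phi(z)\le\Phi(v)\}$.*

*Suppose finally that either $\Phi(x)<0$, or $\Phi(x)=0$ and $u$ is isolated in $\{\Phi\le0\}$. Then*

$$\int_{r_0}^R\delta(r)\,dr\le M.$$

*Proof.* Put $S(r,\ell)=\{z:\|z\|\le r,\ \Phi(z)\le\ell\}$. For $r\in[r_0,R]$, let $\ell(r)$ be the least $\ell$ for which $u$ and $x$ lie in one component of $S(r,\ell)$. The least value exists because a nested intersection of compact connected sets is connected. The function $\ell(r)$ is nonincreasing, with values in $[0,M]$.

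Fix $r\in[r_0,R)$ and $0<\theta<\delta(r)$. Write $\ell=\ell(r)$, and let $\Gamma$ be the component of $S(r,\ell)$ containing $u$ and $x$. Let $K$ consist of the $v\in S(r,\ell)$ with $\Phi(v)=\ell$ for which either $0\in\partial\Phi(v)$, or $\|v\|=r$ and $-tv\in\partial\Phi(v)$ for some $t\in[0,\theta/r]$.

The set $K$ is closed, because $\partial\Phi$ has a closed graph. It is also open in $S(r,\ell)$. Indeed, let $v\in K$. If $0\in\partial\Phi(v)$, then by (α) all nearby points of $S(r,\ell)$ are local minimizers of $\Phi$ with value $\ell$, and so lie in $K$. Otherwise $v$ is isolated in $S(r,\ell)$ by (β).

If $\ell=0$, then $u\in K$ and hence $\Gamma\subseteq K$. Then $\Phi(x)=0$ and $u$ is not isolated in $\{\Phi\le0\}$, contrary to assumption. Therefore $\ell>0$, so $u\notin K$ and $\Gamma\cap K=\emptyset$.

Let $Z=\{z\in\Gamma:\Phi(z)=\ell\}$. For each $z\in Z$ there is a vector $d$ such that

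$$\xi^td<-\theta\ \text{ for all }\xi\in\partial\Phi(z),\qquad z^td<r\ \text{ if }\|z\|=r. \tag{3}$$

For $\|z\|<r$ this follows by separating $0$ from $\partial\Phi(z)$. For $\|z\|=r$, separate $0$ from the compact convex set $\partial\Phi(z)+[0,\theta/r]z$. This gives $d$ with

$$\max\{0,z^td/r\}<-\theta^{-1}\max_{\xi\in\partial\Phi(z)}\xi^td.$$

Dividing $d$ by a number strictly between the two sides yields (3).

With $d$ fixed, (3) persists on a neighbourhood of $z$, which we choose to exclude $u$ and $x$. Cover $Z$ by finitely many such neighbourhoods. Combine their vectors using continuous nonnegative weights supported in them, with sum at most $1$ everywhere and equal to $1$ on $Z$. The resulting continuous field $V$ vanishes at $u$ and $x$. It satisfies the first inequality of (3) on $Z$ and the second on the whole sphere $\|z\|=r$.

We claim that, for all small $s>0$ and all $z\in\Gamma$,

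$$\Phi(z+sV(z))\le\ell-\theta s,\qquad \|z+sV(z)\|\le r+s. \tag{4}$$

If the first inequality fails, there are $s_k\downarrow0$, $z_k\to z$ in $\Gamma$, and a fixed $i$ with

$$\varphi_i(z_k+s_kV(z_k))>\ell-\theta s_k\ge\varphi_i(z_k)-\theta s_k.$$

Then $z\in Z$ and $i$ is active at $z$. The mean value theorem gives $\nabla\varphi_i(z)^tV(z)\ge-\theta$, a contradiction. In the same way, failure of the second inequality gives a point with $\|z\|=r$ and $z^tV(z)\ge r$. This proves (4).

The image of $\Gamma$ under $z\mapsto z+sV(z)$ is connected and contains $u$ and $x$. So $\ell(r+s)\le\ell(r)-\theta s$ for small $s>0$. Thus $\ell'(r)\le-\delta(r)$ wherever the derivative exists. Since $\ell(\cdot)$ is monotone, $\int_{r_0}^R\delta\le\ell(r_0)-\ell(R)\le M$. ∎

**Lemma 3.** *Let $h$ be critically convex above $a$, let $(u,\mu)$ be a stationary pair above $a$, and put $I=I(\mu)$. If $h_I(x)\le h_I(u)$, then $h_I(x)=h_I(u)$. If in addition $u$ is an isolated minimum of $h_I$, then $x=u$.*

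*Proof. Step 1.* We prove that $u$ is a weak minimum of $h_I$, together with the last assertion. Suppose that $x\ne u$ and $h_I(x)\le h_I(u)$, and that either all these inequalities are strict or $u$ is an isolated minimum.

Put $\gamma_i=h_i(u)$ for $i\in I$, and choose $\gamma_i>\max\{a_i,h_i(u),h_i(x)\}$ for $i\notin I$. Let

$$\Phi=\max_i(h_i-\gamma_i),\qquad M=1+\max_{[u,x]}\Phi,\qquad C=M+1+\max_i\gamma_i.$$

Take $\delta$ for this $C$. Take $r_0$ larger than $\|u\|$, $\|x\|$ and, in case (C3), the radius occurring there. If $0\le\Phi(v)\le M$ and $\nu$ is supported on indices active at $v$, then $(v,\nu)$ lies above $a$ and $\max_ih_i(v)<C$.

Under (C1), suppose that such a pair has $\nabla h_\nu(v)=-tv$, with $t\ge0$ and $t\|v\|<\delta(\|v\|)$. For $z$ near $v$,

$$\Phi(z)-\Phi(v)\ge h_\nu(z)-h_\nu(v)\ge-t\,v^t(z-v).$$

This gives (α). It also gives (β), since $v^t(z-v)<0$ when $\|z\|\le\|v\|$ and $z\ne v$.

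Under (C3), condition (α) is immediate. Condition (β) follows from Lemma 1(a), applied to $h_{I(\nu)}$ together with $\frac12\|\cdot\|^2$, with weights proportional to $(\nu,t)$. The extra function adds $t\|d\|^2$ to the quadratic form.

In both cases Lemma 2 bounds $\int_{r_0}^R\delta$ by $M$ for every $R$, contradicting admissibility.

Under (C2), consider first the case $\Phi(x)<0$. Choose $R$ with $\int_{r_0}^R\delta/2>M$, and then $\varepsilon>0$ with

$$4\varepsilon R<\delta(R)/2,\qquad 4\varepsilon R^2<\min\{1,\ -\Phi(x),\ \min_i(\gamma_i-a_i)\}.$$

Put $\varphi_i=h_i-\gamma_i+\varepsilon\|\cdot-u\|^2$ and $\Phi_\varepsilon=\max_i\varphi_i$. Then $\Phi_\varepsilon(u)=0$, $0\in\partial\Phi_\varepsilon(u)$, $\Phi_\varepsilon(x)<0$, and $\Phi_\varepsilon\le M$ on $[u,x]$.

Let $\|v\|\le R$ and $0\le\Phi_\varepsilon(v)\le M$. Suppose that $\nu$ is supported on active indices and $\nabla\varphi_\nu(v)=-tv$, where $t\ge0$ and $t\|v\|<\delta(\|v\|)/2$. By the choice of $\varepsilon$, the pair $(v,\nu)$ is $\delta$-stationary for $h$, lies above $a$, and has $\max_ih_i(v)<C$. If $\nabla\varphi_i(v)^td=0$ on $I(\nu)$, the corresponding numbers $\nabla h_i(v)^td$ all equal $-2\varepsilon(v-u)^td$. So (C2) gives $d^t\nabla^2\varphi_\nu(v)d\ge2\varepsilon\|d\|^2$.

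Lemma 1(a), with $\frac12\|\cdot\|^2$ adjoined when $t>0$, now gives (α) and (β) for $\Phi_\varepsilon$ and the tolerance $\delta/2$. Lemma 2 contradicts the choice of $R$. Thus under (C2) every stationary pair above $a$ gives a weak minimum. Consequently (C2) implies (C3), and the case of an isolated minimum is covered too.

*Step 2.* Suppose $h_I(x)\le h_I(u)$ and $h_k(x)<h_k(u)$ for some $k\in I$. Since $\mu$ is a convex combination of vertices of the polytope $\Lambda$ at $u$, some vertex $\nu$ has $k\in I(\nu)\subseteq I$.

By Step 1, the function $\max_{i\in I(\nu)}(h_i-h_i(u))$ is nonnegative, so $x$ minimizes it. Hence there is a stationary pair $(x,\nu')$ with $J=I(\nu')\subseteq I(\nu)\setminus\{k\}$ and $h_J(x)=h_J(u)$. This pair lies above $a$. By Step 1, $x$ is a weak minimum of $h_J$, and therefore so is $u$. Then some element of $\Lambda$ is supported in $J$, contrary to Lemma 1(b). ∎

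## 2. Wolfe Vector Duality

We begin with weak duality at a single dual point. The tolerance may depend on that point.

**Theorem 1 (Weak Duality).** *Let $x$ be feasible for (VOP) and $(u,\tau,y)$ for (WVD). Let $h$ be either the single function $L(\cdot,\tau,y)$ or the family $(f_i+y^tg)_{i\in I(\tau)}$. Assume that $h$ is critically convex at $u$. Then*

$$f_i(x)\le f_i(u)+y^tg(u)\ \text{ for all } i\in I(\tau)\quad\Longrightarrow\quad\text{equality holds for all } i\in I(\tau). \tag{5}$$

*Assume further that*

*(a) $\tau>0$, or*

*(b) $u$ is an isolated minimum of $h$.*

*Then it is impossible that $f_i(x)\le f_i(u)+y^tg(u)$ for all $i=1,\dots,p$ with at least one inequality strict.*

*Remark 2.* Under the hypotheses of [5, Theorem 1 or 2], the data are automatically $C^1$ and $L(\cdot,\tau,y)$ is convex, so (C1) holds. The two alternatives in those theorems imply (a) and (b), respectively. Both theorems are therefore special cases of Theorem 1.

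*Proof.* Since $y^tg(x)\le0$, the premise of (5) gives

$$f_i(x)+y^tg(x)\le f_i(x)\le f_i(u)+y^tg(u),\qquad i\in I(\tau). \tag{6}$$

So $h(x)\le h(u)$ for either choice of $h$. By (1), $u$ belongs to a stationary pair of $h$ with all weights positive. Lemma 3 gives $h(x)=h(u)$, which forces equality throughout (6). This proves (5) and settles case (a).

In case (b), Lemma 3 gives $x=u$. Then (6) gives $y^tg(u)=0$, and the two objective vectors coincide. ∎

The condition on the tolerance is sharp.

**Example 1.** Let $\delta$ be any tolerance with finite integral. We construct a smooth program, with $n=2$, $p=1$ and $m=0$, whose Hessian is positive definite at every $\delta$-stationary point, but for which weak and strong duality both fail.

Since $\delta(|t|)$ has a smooth integrable majorant, there are bounded smooth functions $k_1,k_2$ such that:

- $k_1'(t)\ge\delta(|t|)$ for all $t$;
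- $k_2$ is even, $k_2''>0$ on $[-1,1]$, and $k_2'(t)\ge\delta(t)$ for $t\ge1$.

Let $\psi(t)=t^4/4-t^3/3-t^2$, whose stationary points are $-1,0,2$. Let $\chi$ be smooth, equal to $1$ on $[-\frac23,\frac43]$ and to $0$ outside $(-\frac56,\frac53)$. For large $N$ put

$$f(x)=N\psi(x_1)+\chi(x_1)k_1(x_2)+(1-\chi(x_1))k_2(x_2).$$

If $x_1\in[-\frac56,-\frac23]\cup[\frac43,\frac53]$, then $|\partial_1f|\ge\delta(0)$, because $N$ is large. Between these two strips, $\partial_2f\ge\delta(\|x\|)$. Elsewhere $f=N\psi(x_1)+k_2(x_2)$ and $\psi''(x_1)>0$. There, either $|x_2|\ge1$ and $|\partial_2f|\ge\delta(\|x\|)$, or the Hessian is positive definite.

For large $N$ the global minimizer is $(2,0)$. But $(-1,0)$ is also feasible for both duals, and it has a larger value.

For constant tolerances, (C2) is necessary as well, once perturbations are allowed. For $b\in\mathbb R^m$ and $c\in\mathbb R^n$, let $(\mathrm{VOP}_{b,c})$ have objectives $f_i(x)+c^tx$ and constraints $g(x)-b\le0$.

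**Theorem 2 (Stable Weak Duality).** *Let $f$ and $g$ be $C^2$ and let $\delta>0$ be a constant. The following are equivalent.*

*(i) If $(\tau,y)$ satisfies (2) and $\|\nabla L(u,\tau,y)\|<\delta$, then $d^t\nabla^2L(u,\tau,y)d\ge0$ for every $d$ such that the numbers $\nabla f_i(u)^td$, $i\in I(\tau)$, are all equal.*

*(ii) For every $b$ and every $c$ with $\|c\|<\delta$, implication (5) holds for all feasible points of $(\mathrm{VOP}_{b,c})$ and of its Wolfe dual.*

*Proof.* Assume (i). For each $y\ge0$, the functions $f_i(x)+c^tx+y^t(g(x)-b)$, and every subfamily of them, satisfy (C2) with tolerance $\delta-\|c\|$ and all $a_i=-\infty$. Theorem 1 gives (ii).

Assume (ii), and take $u,\tau,y,d$ as in (i). Put $c=-\nabla L(u,\tau,y)$ and $h_i(x)=f_i(x)+c^tx+y^tg(x)$ for $i\in I(\tau)$. Then $\tau$ belongs to the polytope $\Lambda$ of $h$ at $u$. The numbers $\nabla h_i(u)^td$ are equal and have weighted mean zero, so they vanish.

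Let $\nu$ be a vertex of $\Lambda$. The triple $(u,\nu,y)$ is feasible for the Wolfe dual of every $(\mathrm{VOP}_{b,c})$. Applying (ii) to an arbitrary $x$ with $b=g(x)$ shows that $u$ is a weak minimum of $h_{I(\nu)}$. By Lemma 1(c), $d^t\nabla^2h_\nu(u)d\ge0$. Since $\tau$ is a convex combination of vertices, (i) follows. ∎

*Remark 3.* Condition (i) does not force any Lagrangian to have a minimum. Write $x=(x_1,z)$ and take

$$f_1=x_1+\psi(z),\qquad f_2=-x_1-x_1^3+\psi(z),\qquad g=g(z),$$

where $\psi$ and the $g_j$ are arbitrary convex $C^2$ functions. If $\|\nabla L\|<1$, both weights are positive, and the condition on $d$ becomes $d_1=0$. So (i) holds with $\delta=1$, although every Lagrangian is unbounded below.

**Corollary 1.** *Let $(u^0,\tau^0,y^0)$ be feasible for (WVD), with $g(u^0)\le0$ and $y^{0t}g(u^0)=0$. Suppose that the hypotheses of Theorem 1, including (a) or (b), hold at each feasible point of (WVD) whose objective vector is $\ge f(u^0)$. Then $u^0$ and $(u^0,\tau^0,y^0)$ are efficient for (VOP) and (WVD), respectively.*

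*Proof.* Both points have objective vector $f(u^0)$. A better primal point contradicts Theorem 1 at $(u^0,\tau^0,y^0)$. A better dual point contradicts Theorem 1 at that point, with $x=u^0$. ∎

For an efficient $x^0$, let $P_k$ be the problem of minimizing $f_k(x)$ subject to $g(x)\le0$ and $f_j(x)\le f_j(x^0)$ for $j\ne k$. *Egudo's qualification* requires that, for some $k$, a constraint qualification ensuring the Kuhn–Tucker conditions holds for $P_k$ at $x^0$.

**Theorem 3 (Strong Duality).** *Let $x^0$ be efficient for (VOP). Assume either that Egudo's qualification holds, or that $f,g$ are $C^2$, Theorem 2(i) holds for some $\delta>0$, and $g(\bar x)<0$ for some $\bar x$. Then (WVD) has a feasible point $(x^0,\tau^0,y^0)$ with $y^{0t}g(x^0)=0$.*

*This point is efficient for (WVD) if the hypotheses of Theorem 1, including (a) or (b), hold at each dual feasible point whose objective vector is $\ge f(x^0)$.*

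*Proof.* In the first case we argue as in [5]. The point $x^0$ solves $P_k$, and normalizing its Kuhn–Tucker multipliers gives $(\tau^0,y^0)$.

In the second case put $F=\max_i(f_i-f_i(x^0))$, which is nonnegative on the feasible set. Let $u^k$ minimize

$$F(x)+k\sum_j\max\{g_j(x),0\}^2+\|x-x^0\|^2$$

over $\|x-x^0\|\le1$. The minimum is at most $0$. Hence every cluster point $\hat u$ of $(u^k)$ is feasible and satisfies $F(\hat u)+\|\hat u-x^0\|^2\le0$. So $u^k\to x^0$.

Put $y_j^k=2k\max\{g_j(u^k),0\}$ and $c^k=2(u^k-x^0)$. For large $k$ we have $\|c^k\|<\delta$, and there is $\tau^k$ as in (2) with $\nabla L(u^k,\tau^k,y^k)+c^k=0$. Apply Theorem 2(ii) to $\bar x$, with $b=g(\bar x)$ and $c=c^k$. For some $i$,

$$f_i(\bar x)-f_i(u^k)+(c^k)^t(\bar x-u^k)\ \ge\ (y^k)^t\bigl(g(u^k)-g(\bar x)\bigr)\ \ge\ -(y^k)^tg(\bar x).$$

The left side is bounded and $g(\bar x)<0$, so $(y^k)$ is bounded. Any cluster point $(\tau^0,y^0)$ satisfies (1) and (2) at $x^0$, and $y^0_j=0$ whenever $g_j(x^0)<0$.

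In both cases Corollary 1 gives the last assertion. ∎

**Example 2.** Let $m=0$, $f_1=x_1$ and $f_2=-x_1+x_2^4-2x_1x_2^2$. The sets $\{\max(f_1,f_2)\le C\}$ are bounded. Stationary pairs satisfy $\mu_1=\mu_2(1+2v_2^2)$ and $v_2(v_2^2-v_1)=0$, so both weights are positive.

If such a pair has $f_2(v)>0$, then $v_2=0$ and $v_1<0$. The directions in (C2) then have $d_1=0$, and the quadratic form is $-2v_1d_2^2$. By Remark 1, $f$ is critically convex above $(-\infty,a_2)$ for every $a_2>0$. Corollary 1 and Theorem 3 therefore apply at every $x^0=(s,0)$ with $s<0$. (For $P_1$, the one constraint has a nonzero gradient.)

The Lagrangian at these points is unbounded below. Moreover, $(1,0)$ is a Kuhn–Tucker point dominated by $(1,1)$. So the program satisfies no hypothesis that makes all Kuhn–Tucker points efficient, including that of [1].

## 3. Mond–Weir Vector Duality

For (DVOP), the aggregated constraint may be treated as a separate member of the family. For $y\ge0$, $y\ne0$, put $G_y=y^tg/\sum_jy_j$. When $y=0$, the function $G_y$ is omitted wherever it occurs.

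**Theorem 4 (Weak Duality).** *Let $x$ be feasible for (VOP) and $(u,\tau,y)$ for (DVOP). Let $h$ be the single function $L(\cdot,\tau,y)$, the pair $(\tau^tf,G_y)$, or the family consisting of $G_y$ and the $f_i$, $i\in I(\tau)$. Assume that $h$ is critically convex at $u$. Then*

$$f_i(x)\le f_i(u)\ \text{ for all } i\in I(\tau)\quad\Longrightarrow\quad\text{equality holds for all } i\in I(\tau). \tag{7}$$

*If in addition (a) $\tau>0$, or (b) $u$ is an isolated minimum of $h$, then $f(x)\le f(u)$ implies $f(x)=f(u)$.*

*Remark 4.* With $h=L$ this contains [5, Theorem 5]. Through (C3), it also covers [5, Theorem 4] when the functions concerned, including $y^tg$, are $C^2$ and pseudoconvex on $\mathbb R^n$. It does not contain that theorem in full, since there $y^tg$ need only be quasiconvex at $u$.

*Proof.* We have $y^tg(x)\le0\le y^tg(u)$. So the premise of (7) gives $h(x)\le h(u)$ for each choice of $h$. By (1), $u$ belongs to a stationary pair of $h$ with all weights positive. Lemma 3 gives $h(x)=h(u)$, and hence (7). This settles (a). In case (b), Lemma 3 gives $x=u$. ∎

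For the converse we perturb the constraints as well. Write $\psi^c(x)=\psi(x)+c^tx$ for any scalar function $\psi$. Let $(\mathrm{VOP}'_{b,c})$ have objectives $f_i^c$ and constraints $g_j^c-b_j\le0$.

**Theorem 5 (Stable Weak Duality).** *Let $f$ and $g$ be $C^2$ and let $\delta>0$ be a constant. The following are equivalent.*

*(i) If $\tau,y\ge0$, $\sum\tau_i+\sum y_j=1$ and $\|\nabla L(u,\tau,y)\|<\delta$, then $d^t\nabla^2L(u,\tau,y)d\ge0$ for every $d$ such that $\nabla G_y(u)^td$ and the numbers $\nabla f_i(u)^td$ with $\tau_i>0$ are all equal.*

*(ii) For every $b$ and every $c$ with $\|c\|<\delta$, implication (7) holds for all feasible points of $(\mathrm{VOP}'_{b,c})$ and of its Mond–Weir dual.*

*Proof.* Under (i), every subfamily of $(f_1^c,\dots,f_p^c,G_y^c)$ satisfies (C2) with tolerance $\delta-\|c\|$ and all $a_i=-\infty$. The vector $b$ changes $G_y^c$ only by a constant. So Theorem 4 gives (ii).

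Assume (ii). We first note the following consequence.

(∗) Let $\|c\|<\delta$, and let $(u,\nu)$ be a stationary pair of $(f_1^c,\dots,f_p^c,G_y^c)$ giving positive weight to some objective. Then $u$ is a weak minimum of the subfamily indexed by $I(\nu)$.

Indeed, suppose that $x$ lowers every member of this subfamily, and put $b_j=g_j^c(x)$. Rescaling $\nu$ gives multipliers $(\tau',y')$ satisfying (1) and (2) for the perturbed program, with $y'$ a nonnegative multiple of $y$. Also $\sum_jy_j'(g_j^c(u)-b_j)\ge0$. So $(u,\tau',y')$ is dual feasible, and $x$ violates (7). This proves (∗).

Next we show that $\nabla^2G_y(u)$ is positive semidefinite whenever $\|\nabla G_y(u)\|<\delta$. Suppose the open set $U$ where this fails is nonempty. By (∗), $\nabla^2f_1$ is positive semidefinite wherever $\|\nabla f_1\|<\delta$. Hence $\nabla f_1$ and $\nabla G_y$ cannot agree throughout $U$.

Choose $u\in U$ where they differ, and put $c=-\nabla G_y(u)$. The directions $d$ with $d^t\nabla^2G_y(u)d<0$ form a nonempty open symmetric set, so one of them has $\nabla f_1^c(u)^td<0$. A short step along it gives $x$ with

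$$f_1^c(x)<f_1^c(u),\qquad G_y^c(x)<G_y^c(u).$$

These inequalities, and $\|c\|<\delta$, persist when $c$ is replaced by $-s\nabla f_1(u)-(1-s)\nabla G_y(u)$ for small $s>0$. This contradicts (∗) for the weights $s$ and $1-s$.

Finally, take $u,\tau,y,d$ as in (i), and put $c=-\nabla L(u,\tau,y)$. Let $h$ consist of $G_y^c$ and the $f_i^c$ with $\tau_i>0$. The weights $\sum_jy_j$ and $\tau_i$ define an element of the polytope $\Lambda$ of $h$ at $u$. The numbers $\nabla h_i(u)^td$ are equal and have weighted mean zero, so they vanish.

Every vertex $\nu$ of $\Lambda$ satisfies $d^t\nabla^2h_\nu(u)d\ge0$. If $\nu$ gives weight to an objective, this follows from (∗) and Lemma 1(c). Otherwise it follows from the assertion just proved about $G_y$. Taking a convex combination proves (i). ∎

**Corollary 2.** *Let $(u^0,\tau^0,y^0)$ be feasible for (DVOP), with $g(u^0)\le0$. Suppose that the hypotheses of Theorem 4, including (a) or (b), hold at each feasible $(u,\tau,y)$ with $f(u)\ge f(u^0)$. Then $u^0$ and $(u^0,\tau^0,y^0)$ are efficient for (VOP) and (DVOP), respectively.*

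*Proof.* Repeat the proof of Corollary 1, using Theorem 4. ∎

**Theorem 6 (Strong Duality).** *Let $x^0$ be efficient for (VOP). Assume either that Egudo's qualification holds, or that $g(\bar x)<0$ for some $\bar x$ and every $G_y$ with $G_y(x^0)=0$ and $\nabla G_y(x^0)=0$ is critically convex at $x^0$. Then (DVOP) has a feasible point $(x^0,\tau^0,y^0)$.*

*This point is efficient for (DVOP) if the hypotheses of Theorem 4, including (a) or (b), hold at each dual feasible point with $f(u)\ge f(x^0)$.*

*Proof.* Under Egudo's qualification, take the multipliers from Theorem 3.

In the other case, efficiency shows that $x^0$ minimizes the maximum of the functions $f_i-f_i(x^0)$ and $g_j$, with value $0$. So there are $\tau,y\ge0$, not both zero, with $\nabla L(x^0,\tau,y)=0$ and $y^tg(x^0)=0$. If $\tau=0$, Lemma 3 makes $x^0$ a global minimizer of $G_y$. This is impossible, because $G_y(\bar x)<0=G_y(x^0)$. Hence $\tau\ne0$, and dividing by $\sum\tau_i$ gives a feasible point of (DVOP).

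Corollary 2 gives the last assertion. ∎
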